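# Log-Concave Designs for Nonlinear Covariate Balance and Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernelized Gram-Schmidt Walk (GSW) of Chen & Zhang (2026) balances nonlinear functions of covariates. However, its robustness guarantee covers only statistics that are linear in the assignment, one draw takes cubic time, and the arm sizes are random. We address all three limits with a closed-form design, in which the probability of an assignment is proportional to the product of all within-arm distances in feature space. The design satisfies their covariance and subgaussian bounds exactly, for an explicit kernel containing every tensor power. Every statistic with bounded differences obeys a Bernstein inequality whose variance factor approaches McDiarmid's as the robustness parameter tends to one. The design is also log-concave. As a result, it satisfies a dimension-free entropy inequality and can be sampled with $O(n\log n)$ single-unit changes for every Gram matrix. The running time, $O(n^2\log n)$, is optimal up to the logarithm. Conditioned on equal arm sizes, the design keeps its balance constant for the input kernel and has the robustness of matched pairs.

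## 1. Introduction

A randomized controlled trial compares a treated group with a control group, and its *design* is the law of the assignment. Independent coin flips protect against arbitrary outcomes but ignore covariates. Blocking, matching and rerandomization give up part of that protection to make the groups alike.

Harshaw et al. (2024) quantified this exchange using the GSW algorithm of Bansal et al. (2019). Chen & Zhang (2026) run the walk on the Gram matrix $K$ of a tensor feature map; see also Cytrynbaum (2026). For a parameter $\phi\in(0,1)$, their assignment $z\in\{\pm1\}^n$ satisfies

$$\operatorname{Cov}(z)\preccurlyeq(\phi I+(1-\phi)K)^{-1},\tag{1}$$

together with the corresponding subgaussian bound. One draw costs $O(n^3)$ operations, and their faster variant requires an accurate low-rank approximation of $K$.

**Robustness should be nonlinear too.** Bound (1) concerns linear functions of $z$. Many estimators are nonlinear, and the Horvitz-Thompson estimator itself becomes nonlinear when one unit's treatment can affect another unit. Linear guarantees can then be uninformative. For example, pair the units, draw a common sign $\omega$, and set $z_{2i}=\omega z_{2i-1}$ with independent fair signs $z_{2i-1}$. This design is subgaussian and has $\operatorname{Cov}(z)=I$. Yet $\sum_i z_{2i-1}z_{2i}$ has variance $n^2/4$, compared with $n/2$ under coin flips. We therefore ask: *can a design balance nonlinear features like GSW, while concentrating and mixing like independent coins?*

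The closest earlier work is by Guo, Spielman & Zhang (2026). They obtain subgaussian vector balancing from an Ising model, and they prove a spectral gap under a one-sided condition on its couplings. We use their inequality. A spectral gap alone gives exponential rather than Gaussian tails, and a mixing bound of order at least $n^2$ updates. Mixing in $O(n\log n)$ updates is known for the Sherrington-Kirkpatrick model at inverse temperature below $1/2$ (Wang, 2026), and for one negative outlier with vanishing entries (Mikulincer & Sohn, 2025). Kernel balance requires arbitrarily many large eigenvalues and entries of constant size.

Online balancing walks already run in quadratic time, with logarithmic or constant losses in the guarantee (Alweiss et al., 2021; Aden-Ali, 2026). Their guarantees also concern linear statistics. Products of within-sample distances were proposed for spatial sampling by Benedetti & Piersimoni (2017). We know of no guarantees of the present kind for that proposal.

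Our starting point is that squared distances between unit vectors form a matrix with at most one positive eigenvalue. Products of these distances are therefore coefficients of Lorentzian polynomials (Brändén & Huh, 2020; Anari et al., 2019). The same products define an Ising model that meets the condition of Guo et al. (2026), with a kernel in the tensor family of Chen & Zhang (2026).

Our results are as follows.

- **Method.** We study the design
$$\pi(z)\propto\prod_{i<j:\,z_i=z_j}\sqrt{1-4\kappa K_{ij}},\qquad \kappa=\frac{1-\phi}{(2-\phi)^2}.$$
It satisfies (1), with subgaussian tails, for a kernel $\widetilde K\succcurlyeq K/(2-\phi)^2$. Its generating polynomial is log-concave.
- **Theory.** We prove that an Efron-Stein inequality valid under all external fields implies a Bernstein form of McDiarmid's inequality. This gives nonlinear robustness for our design, and for every Ising model meeting the one-sided condition. We also derive constant balance with exactly equal arms from a $2\times2$ Hessian inequality.
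- **Scalability.** A draw takes $O(n\log n)$ updates, whatever the rank or spectrum of $K$. Any method with constant balance must read $\Omega(n^2)$ entries of $K$ in the worst case.

**Roadmap.** Section 2 fixes notation, and Section 3 defines the design. Section 4 treats balance and robustness, Section 5 treats estimation, and Section 6 gives the samplers. Proofs appear in the appendix.

## 2. Problem Setup

**Outcomes and estimator.** There are $n\ge2$ units. Unit $i$ has fixed potential outcomes $a_i$ under treatment ($z_i=1$) and $b_i$ under control ($z_i=-1$). The target is $\tau=\frac1n\sum_i(a_i-b_i)$. When $\mathbb E z=0$, the Horvitz-Thompson estimator based on observed outcomes $y_i$ is

$$\hat\tau=\frac2n\sum_i z_iy_i=\tau+\frac1n\mu^\top z,\qquad \mu=a+b.$$

We identify $z$ with its treated set $S=\{i:z_i=1\}$.

**Features.** Unit $i$ has a feature vector $\psi_i$ in the unit ball of a Hilbert space $\mathcal H$. Put $K_{ij}=\langle\psi_i,\psi_j\rangle$ and $(\Psi\beta)_i=\langle\psi_i,\beta\rangle$. The entrywise power $K^{\circ k}$ is the Gram matrix of the tensors $\psi_i^{\otimes k}$. A variable $Y$ is *subgaussian with variance proxy $\sigma^2$* if $\mathbb Ee^{sY}\le e^{s^2\sigma^2/2}$ for all real $s$.

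**Nonlinear robustness.** For $g:\{\pm1\}^n\to\mathbb R$, let

$$\partial_ig(z)=\tfrac12\big(g(z^{i\to+1})-g(z^{i\to-1})\big).$$

We say that $g$ has *differences bounded by $c\in\mathbb R^n$* if $|\partial_ig|\le c_i$ everywhere. Under independent assignment, such a statistic satisfies $\Pr(g-\mathbb Eg\ge t)\le\exp(-t^2/(2\|c\|_2^2))$ (McDiarmid, 1989). This is our benchmark.

For a law $P$ on $\{\pm1\}^n$ and a field $h\in\mathbb R^n$, write $P_h(z)\propto P(z)e^{h^\top z}$.

## 3. The Distance-Product Design

Fix $\phi\in(0,1)$ and let $\kappa=(1-\phi)/(2-\phi)^2$, so that $1-4\kappa=\phi^2/(2-\phi)^2$. Define unit vectors

$$v_i=\big(2\sqrt\kappa\,\psi_i,\ \sqrt{1-4\kappa K_{ii}}\,e_i\big)\in\mathcal H\oplus\mathbb R^n.$$

For $i\ne j$, put $A_{ij}=\frac12\|v_i-v_j\|^2=1-4\kappa K_{ij}>0$. The *distance-product design* is

$$\pi(z)\propto\prod_{i<j:\,z_i=z_j}\sqrt{A_{ij}}.\tag{2}$$

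It discourages placing similar units in the same arm. Since $\pi(z)=\pi(-z)$, each unit is treated with probability $1/2$.

### 3.1. Two Equivalent Forms

Define

$$\alpha_k=\frac1{k+1}\binom{2k}{k}\frac{\kappa^k}{1-\phi},\qquad \widetilde K=\sum_{k\ge1}\alpha_kK^{\circ k}.$$

**Lemma 3.1.** *We have $\sum_{k\ge1}\alpha_k=1$ and $\alpha_1=(2-\phi)^{-2}$. With $\lambda_i=e^{2h_i}\prod_{j\ne i}A_{ij}^{-1/2}$,*

$$\pi_h(S)\propto\prod_{i\in S}\lambda_i\prod_{\{i,j\}\subseteq S}A_{ij}.\tag{3}$$

*Moreover,*

$$\pi(z)\propto\prod_{i<j}\big(1-(1-\phi)\widetilde K_{ij}z_iz_j\big).\tag{4}$$

### 3.2. Log-Concavity

The *generating polynomial* of a random set $S$ is $x\mapsto\mathbb E\prod_{i\in S}x_i$. We call its law *log-concave* if the logarithm of this polynomial is concave on the positive orthant.

**Lemma 3.2.** *Let $w_1,\dots,w_N$ lie in the unit ball of a Hilbert space. For $m\ge2$, define*

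$$F_m(x)=\sum_{i_1,\dots,i_m\in[N]}x_{i_1}\cdots x_{i_m}\prod_{r<s}\big(1-\langle w_{i_r},w_{i_s}\rangle\big).$$

*The Hessian of $F_m$ has at most one positive eigenvalue at every $x\ge0$. Every law of the form (3), on any subset of the units and with any positive $\lambda$, is log-concave. So is its restriction to sets of a fixed size.*

Write $D(a,b)=a\log(a/b)-a+b\ge0$ and $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$.

**Theorem 3.3.** *For every $K$, every $\phi$ and every $f>0$,*

$$\operatorname{Ent}_\pi f\le\mathbb E_\pi\sum_{i\in S}D\big(f(S),f(S\setminus\{i\})\big).$$

This is the entropy inequality of Wu (2000) for Poisson processes, with the same constant. Passing from log-concavity to entropy inequalities is an established technique (Cryan et al., 2021; Anari et al., 2022). X. Chen et al. (2025) use a closely related local spectral condition for downward-closed set families. The new point is that a design with GSW-level balance can have this structure.

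## 4. Nonlinear Balance and Robustness

### 4.1. Balancing Tensor Features

The next lemma is the part of Guo et al. (2026) that we need, and (5) is their spectral gap bound. We include a short proof for completeness and claim no novelty for it.

**Lemma 4.1.** *Let $G\succcurlyeq\phi I$ have unit diagonal, and let $P(z)\propto\prod_{i<j}(1-G_{ij}z_iz_j)$. Under every $P_h$, we have $\operatorname{Cov}(z)\preccurlyeq G^{-1}$ and*

$$\operatorname{Var}g\le\frac1\phi\sum_i\mathbb E\operatorname{Var}(g\mid z_{-i})\qquad\text{for all }g.\tag{5}$$

**Theorem 4.2.** *Let $M=\phi I+(1-\phi)\widetilde K$, so that $M\succcurlyeq\phi I+\kappa K$. Under $\pi$,*

$$\operatorname{Cov}(z)\preccurlyeq M^{-1},\qquad \mathbb Ee^{\theta^\top z}\le\exp\big(\tfrac12\theta^\top M^{-1}\theta\big)\quad\text{for all }\theta\in\mathbb R^n.$$

*In addition, every $\pi_h$ satisfies (5).*

Take $\psi_i=x_i/\max_j\|x_j\|$ for raw covariates $x_i$. The two bounds are then exactly those of Lemma 4.2 in Chen & Zhang (2026), with feature weights $\alpha_k$. At $\phi=1/2$ the first three weights are $4/9$, $16/81$ and $80/729$. For an arbitrary prescribed kernel, the weight on $K$ is smaller than in (1) by the factor $(2-\phi)^2$, which tends to one as $\phi\to1$.

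### 4.2. Concentration of Arbitrary Statistics

**Theorem 4.3.** *Let $P$ be any law with full support on $\{\pm1\}^n$ such that every $P_h$ satisfies (5). If $g$ has differences bounded by $c$, then for all $t>0$,*

$$P(g-\mathbb Eg\ge t)\le\exp\left(-\frac{\phi^2t^2}{2(\|c\|_2^2+t\|c\|_\infty)}\right).$$

*Moreover, $g-\mathbb Eg$ has variance at most $\|c\|_2^2/\phi$ and is subgaussian with variance proxy $5\|c\|_2^2/\phi^2$.*

By Theorem 4.2, this applies to $\pi$. When $\phi$ is near one and $t\ll\|c\|_2^2/\|c\|_\infty$, the exponent is nearly the one in McDiarmid's inequality. At the same time, the imbalance $z^\top\Psi\beta$ has variance at most $\|\beta\|^2/\kappa$ for every sample size.

## 5. Finite-Sample Properties

Define the ridge loss

$$L=\min_{\beta\in\mathcal H}\left(\frac{\|\mu-\Psi\beta\|_2^2}{\phi n}+\frac{\|\beta\|^2}{\kappa n}\right).$$

We allow spillovers: the observed outcome $y_i$ is $a_i$ or $b_i$, according to $z_i$, plus an arbitrary term $s_i(z)$. Put

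$$c_j=2\max_z|s_j(z)|+2\sum_{i\ne j}\max_z|\partial_js_i(z)|.$$

**Proposition 5.1.** *Under $\pi$, the estimator $\hat\tau$ is unbiased for the direct effect*

$$\tau_{\rm dir}=\frac1n\sum_i\big(\mathbb E[y_i\mid z_i=1]-\mathbb E[y_i\mid z_i=-1]\big).$$

*The error $\sqrt n(\hat\tau-\tau_{\rm dir})$ is subgaussian with variance proxy*

$$\left(\sqrt L+\frac{\sqrt5\,\|c\|_2}{\phi\sqrt n}\right)^2.$$

*Without spillovers, $\tau_{\rm dir}=\tau$ and the proxy is $L$.*

For instance, suppose $|s_i|\le\delta$ and each assignment affects at most $\Delta$ other units. Then $\|c\|_2/\sqrt n\le2\delta(1+\Delta)$. The design does not need to know the network.

### 5.1. Exactly Equal Arms

Let $n=2k\ge4$, and let $\pi^=$ be $\pi$ conditioned on $|S|=k$.

**Theorem 5.2.** *Under $\pi^=$, the following hold.*

1. *For all $\mu\in\mathbb R^n$ and $\beta\in\mathcal H$, the variable $\mu^\top z$ is subgaussian with variance proxy*
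$$\big(\sqrt2\,\|\mu-\Psi\beta\|_2+\|\beta\|/\sqrt\kappa\big)^2.$$
2. *If exchanging one treated unit with one control unit always changes $g$ by at most $d$, then*
$$\Pr(g-\mathbb Eg\ge t)\le\exp\big(-2t^2/(kd^2)\big)\qquad\text{for all }t>0.$$

Part 1 retains the balance constant $1/\kappa$ and gives $\operatorname{Cov}(z)\preccurlyeq2I$, as for matched pairs. Part 2 has exactly the constant in McDiarmid's inequality for $k$ independent draws.

## 6. Faster Implementation: Birth-Death Sampling

The odds that unit $i$ is treated, given all other assignments, are

$$r_i(z)=\prod_{j\ne i}A_{ij}^{z_j/2}.$$

These odds can be exponentially large. We use a continuous-time chain in which treated units leave at rate one, so that the number of jumps is bounded independently of the odds.

---

**Algorithm 1** Distance-Product Sampler

**Require:** Gram matrix $K$, parameter $\phi$, accuracy $\varepsilon\in(0,1)$.

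1. Set $T=\log\big(n^2\log(2/\phi)/\varepsilon^2\big)$ and $z=(-1,\dots,-1)$. Compute all $r_i$.
2. Run the following chain for time $T$.
   - Each treated unit flips at rate $1$, and each control unit $i$ flips at rate $r_i$.
   - When unit $j$ flips to a new value $z_j$, multiply $r_i$ by $A_{ij}^{z_j}$ for all $i\ne j$.
3. **Return** $z$ or $-z$ with equal probability.

---

**Theorem 6.1.** *The output of Algorithm 1 has mean zero and is within total variation distance $\varepsilon$ of $\pi$. Its covariance is at most $(1+\varepsilon n^2)M^{-1}$. The expected number of flips is at most $n+2nT$. The algorithm uses $O(n^2T)$ expected arithmetic operations and kernel evaluations, and $O(n)$ working memory.*

For equal arms, a *swap* first moves a uniformly chosen treated unit to control. It then treats a control unit $j$, chosen with probability proportional to the updated $r_j$.

**Theorem 6.2.** *From any assignment with equal arms, the law after $\lceil nT/2\rceil$ swaps is within total variation distance $\varepsilon$ of $\pi^=$. Each swap costs $O(n)$ operations.*

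For fixed $\phi$ and inverse-polynomial $\varepsilon$, both samplers take $O(n^2\log n)$ time. Tail bounds transfer to their outputs with an additive $\varepsilon$. This includes Gram matrices with long spectral plateaus, which Chen & Zhang (2026) identify as the hard case for low-rank GSW.

**Proposition 6.3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $B\ge1$ and $n\ge C_0B$. Suppose an algorithm reads at most $Q$ entries of $K$ and guarantees $\mathbb E(z^\top\Psi\beta)^2\le B\|\beta\|^2$ for all features and all $\beta$. Then $Q\ge c_0n^2/B^2$.*

**Limitations.** Our sampling theorems concern the couplings in (2). They do not give $O(n\log n)$ mixing for every model in Lemma 4.1, which would remove the factor $(2-\phi)^2$. We prove no central limit theorem and report no simulations.

# A. Missing Proofs

## A.1. Missing Proofs in Section 3

*Proof of Lemma 3.1.* With $\eta_i=\mathbf 1\{i\in S\}$, we have $\mathbf 1\{z_i=z_j\}=1-\eta_i-\eta_j+2\eta_i\eta_j$. Substituting this in (2) gives (3).

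For $|x|\le1$, the generating function of the Catalan numbers gives

$$t(x):=\frac{1-\sqrt{1-4\kappa x}}{1+\sqrt{1-4\kappa x}}=\sum_{k\ge1}\frac1{k+1}\binom{2k}{k}(\kappa x)^k.$$

Since $\sqrt{1-4\kappa}=\phi/(2-\phi)$, we get $t(1)=1-\phi$. Thus $\sum_k\alpha_k=1$ and $t(K_{ij})=(1-\phi)\widetilde K_{ij}$. The values of $1-t(K_{ij})z_iz_j$ at $z_iz_j=1$ and at $z_iz_j=-1$ have ratio $\sqrt{A_{ij}}$. This proves (4). ∎

We use one result from the theory of Lorentzian polynomials.

**Fact A.1** (Brändén & Huh, 2020, Section 2). *Let $F$ be homogeneous of degree $m\ge2$, with a positive coefficient on every monomial of degree $m$. Suppose that each quadratic form obtained from $F$ by $m-2$ partial differentiations has signature $(+,-,\dots,-)$. Then, on the positive orthant, the Hessian of $F$ has exactly one positive eigenvalue and $\log F$ is concave.*

*Proof of Lemma 3.2.* Let $W$ be the Gram matrix of the $w_i$. For $\epsilon\in(0,1)$, put

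$$B=\mathbf 1\mathbf 1^\top-(1-\epsilon)W-\epsilon^2I.$$

All entries of $B$ are positive, and $B$ is negative definite on $\mathbf 1^\perp$. Hence its signature is $(+,-,\dots,-)$.

Define $F_m^\epsilon$ by replacing each factor $1-\langle w_i,w_j\rangle$ with $B_{ij}$. Differentiate it in $x_{i_1},\dots,x_{i_{m-2}}$. The resulting quadratic form has Hessian equal to a positive multiple of $RBR$, where $R$ is diagonal and $R_{jj}=\prod_{s\le m-2}B_{i_sj}>0$. So Fact A.1 applies. Letting $\epsilon\to0$ proves the Hessian claim, which extends to $x\ge0$ by continuity. It also shows that $\log F_m$ is concave whenever $F_m\not\equiv0$.

Now take the $w_i$ to be the unit vectors $v_i$ of the chosen units. Tuples with a repeated index contribute zero. Thus $F_m((\lambda_ix_i)_i)$ is proportional to the generating polynomial of (3) restricted to size $m$. Sizes zero and one are immediate.

For the unrestricted law, add the vector $0$ and set its variable to one. Then

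$$F_m\big((\lambda_ix_i/m)_i,1\big)=\sum_S\frac{m(m-1)\cdots(m-|S|+1)}{m^{|S|}}\prod_{i\in S}\lambda_ix_i\prod_{\{i,j\}\subseteq S}A_{ij}.$$

Letting $m\to\infty$ completes the proof. ∎

The following consequences of log-concavity are standard. The second is a form of entropic independence (Anari et al., 2022).

**Lemma A.2.** *Let $P$ be log-concave with inclusion probabilities $p_i>0$, and let $Q\ll P$ have inclusion probabilities $q_i$. Then, for every $\theta$,*

$$\operatorname{Var}_P\Big(\sum_{i\in S}\theta_i\Big)\le\sum_ip_i\theta_i^2,\qquad \sum_iD(q_i,p_i)\le\mathrm{KL}(Q\|P).$$

*Proof.* The first inequality says that $\log\mathbb E_P\prod_{i\in S}(1+t\theta_i)$ has nonpositive second derivative at $t=0$. For the second, the tangent plane at $x=\mathbf 1$ gives $\log\mathbb E_P\prod_{i\in S}x_i\le\sum_ip_i(x_i-1)$. The variational formula for relative entropy then yields

$$\mathrm{KL}(Q\|P)\ge\sum_i\big(q_i\log x_i-p_i(x_i-1)\big).$$

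Let $x_i\to q_i/p_i$. ∎

*Proof of Theorem 3.3.* Normalize $\mathbb E_\pi f=1$ and let $\nu=f\pi$. Form a set $U$ by retaining each element of $S$ independently with probability $t$. Write $U+i$ for $U\cup\{i\}$, and put

$$N_U=\sum_{R\subseteq U^c}\nu(U\cup R)(1-t)^{|R|},\qquad P_U=\sum_{R\subseteq U^c}\pi(U\cup R)(1-t)^{|R|}.$$

The relative entropy between the laws of $U$ under $\nu$ and under $\pi$ is

$$H(t)=\sum_Ut^{|U|}N_U\log(N_U/P_U).$$

Thus $H(0)=0$ and $H(1)=\operatorname{Ent}_\pi f$. We have $N_U'=-\sum_{i\notin U}N_{U+i}$, and likewise for $P_U$. Differentiating and reindexing the terms that come from $t^{|U|}$ gives

$$H'(t)=\sum_Ut^{|U|}N_U\sum_{i\notin U}D\Big(\frac{N_{U+i}}{N_U},\frac{P_{U+i}}{P_U}\Big).\tag{6}$$

Let $0<t<1$. Under $\pi$, the conditional law of $S\setminus U$ given $U$ has the form (3), so it is log-concave. Its inclusion probabilities are $(1-t)P_{U+i}/P_U$. Under $\nu$ they are $(1-t)N_{U+i}/N_U$. Since $D$ is homogeneous of degree one, Lemma A.2 and the chain rule give

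$$(1-t)H'(t)\le\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot\mid U)\,\|\,\pi(\cdot\mid U)\big)=H(1)-H(t).$$

Therefore $(H(1)-H(t))/(1-t)$ is nondecreasing, and $H(1)\le H'(1)$. By (6),

$$H'(1)=\sum_U\sum_{i\notin U}\pi(U+i)\,D\big(f(U+i),f(U)\big),$$

which is the claimed bound. ∎

## A.2. Missing Proofs in Section 4

*Proof of Lemma 4.1.* We use the Bochner method of Boudou et al. (2006). Since $|G_{ij}|<1$ for $i\ne j$, the law $P_h$ has full support. Let $z^i$ be $z$ with coordinate $i$ flipped. For a function $f$, define

$$\omega_i=\sqrt{P_h(z^i)/P_h(z)},\qquad u_i=\omega_i\,\partial_if,\qquad\mathcal Lf=\sum_iz_iu_i.$$

The product $P_h(z)u_i(z)$ does not depend on $z_i$, so

$$\mathbb E[g\,\mathcal Lf]=\sum_i\mathbb E[u_i\,\partial_ig].$$

Hence $\mathcal L$ is self-adjoint, and its kernel consists of the constants.

Fix $i\ne j$ and all coordinates other than $i$ and $j$. Write $s=z_iz_j$. On this square, $P_h\omega_i\omega_j$ is a positive constant times $1+G_{ij}s$. Also,

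$$(s-G_{ij})(1+G_{ij}s)=(1-G_{ij}^2)s,\qquad\sum_{z_i,z_j}s\,\partial_if\,\partial_jf=4(\partial_i\partial_jf)^2.$$

It follows that $\mathbb E[(z_iz_j-G_{ij})u_iu_j]\ge0$. Summing over pairs gives $\mathbb E(\mathcal Lf)^2\ge\mathbb E[u^\top Gu]$.

Given $g$, solve $\mathcal Lf=g-\mathbb Eg$. Then $\operatorname{Var}g=\mathbb E[u^\top\partial g]=\mathbb E(\mathcal Lf)^2$, and therefore

$$\operatorname{Var}g\le\mathbb E\big[2u^\top\partial g-u^\top Gu\big].\tag{7}$$

For $g=\theta^\top z$, the right side is at most $\theta^\top G^{-1}\theta$.

For general $g$, let $p=P_h(z_i=1\mid z_{-i})$. Then $\mathbb E[\omega_i^2\mid z_{-i}]=1$ and $\mathbb E[\omega_i\mid z_{-i}]=2\sqrt{p(1-p)}$. Maximizing over the value of $\partial_if$ gives

$$\mathbb E[2u_i\partial_ig-\phi u_i^2\mid z_{-i}]\le\frac{4p(1-p)(\partial_ig)^2}{\phi}=\frac{\operatorname{Var}(g\mid z_{-i})}{\phi}.$$

Together with (7) and $G\succcurlyeq\phi I$, this proves (5). ∎

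*Proof of Theorem 4.2.* Let $G$ have unit diagonal and off-diagonal entries $(1-\phi)\widetilde K_{ij}$. Each $K^{\circ k}$ is positive semidefinite, and $\widetilde K_{ii}\le1$. Hence $G\succcurlyeq M\succcurlyeq\phi I+\kappa K$. By (4), Lemma 4.1 applies to $\pi$.

The function $h\mapsto\log\mathbb E_\pi e^{h^\top z}$ has value and gradient zero at the origin. Its Hessian is $\operatorname{Cov}_{\pi_h}(z)\preccurlyeq M^{-1}$. Taylor's formula gives the subgaussian bound. ∎

*Proof of Theorem 4.3.* The proof is a maximum principle in the external field. The operator used below generates a stochastic localization, a tool applied to concentration on the cube by Eldan & Shamir (2022).

*Step 1: consequences of (5).* Write $m_i=\mathbb E_hz_i$ and $\sigma_i^2=1-m_i^2$. Suppose $f$ has differences bounded by $d$. Since $\mathbb E_h\operatorname{Var}_h(z_i\mid z_{-i})\le\sigma_i^2$, inequality (5) gives

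$$\operatorname{Var}_hf\le\phi^{-1}\sum_i\sigma_i^2d_i^2.\tag{8}$$

This proves the variance claim. Now apply (8) both to $f$ and to $\sum_i\theta_iz_i$, where $\theta_i=\operatorname{Cov}_h(f,z_i)/\sigma_i^2$. Cauchy-Schwarz for the covariance of these two functions yields

$$\sum_i\frac{\operatorname{Cov}_h(f,z_i)^2}{\sigma_i^2}\le\phi^{-2}\sum_i\sigma_i^2d_i^2.\tag{9}$$

Because $P_h\propto P\prod_i(1+z_i\tanh h_i)$, the family $P_h$ extends continuously to $h\in[-\infty,\infty]^n$. Inequalities (8) and (9) persist there, with sums restricted to the finite coordinates of $h$.

*Step 2: a comparison function.* Suppose first that $\|c\|_\infty<\phi^2$, and choose $\gamma_j\in(c_j,\phi^2)$. Define

$$U_j(m)=\int_{|m|}^1\Big(\frac{\gamma_j}{1-\gamma_js/\phi^2}-\gamma_j\Big)\,ds.$$

This function is $C^2$ on $[-1,1]$, vanishes at $\pm1$, and satisfies

$$-U_j''=\phi^{-2}(\gamma_j+|U_j'|)^2,\qquad U_j\le\frac{\gamma_j^2}{2(\phi^2-\gamma_j)}.\tag{10}$$

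We claim that

$$\Theta(h):=\log\mathbb E_he^g-\mathbb E_hg-\sum_jU_j(m_j)\le0.$$

*Step 3: proof of the claim.* Take a maximizer $h^*$ of $\Theta$ on the compact set $[-\infty,\infty]^n$. Let $I$ be its set of finite coordinates. If $I$ is empty, then $P_{h^*}$ is a point mass and $\Theta(h^*)=0$.

Suppose $I$ is nonempty. Vary only the coordinates in $I$, and put

$$\mathcal A=\sum_{i\in I}\sigma_i^{-2}\Big(\frac{\partial^2}{\partial h_i^2}+2m_i\frac{\partial}{\partial h_i}\Big),\qquad\|a\|_*^2=\sum_{i\in I}\frac{a_i^2}{\sigma_i^2}.$$

For any $f$, the function $F(h)=\mathbb E_hf$ has $\partial F/\partial h_i=\operatorname{Cov}_h(f,z_i)$. Differentiating again and using $z_i^2=1$ gives $\mathcal AF=0$. Hence $\mathcal A\chi(F)=\chi''(F)\|\nabla F\|_*^2$ for every $C^2$ function $\chi$. We also have $\|\nabla m_j\|_*^2\ge\sigma_j^2$ and $U_j''\le0$. Therefore

$$\mathcal A\Theta\ge-\|\nabla\log\mathbb E_he^g\|_*^2-\sum_{j\in I}\sigma_j^2U_j''(m_j).$$

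At $h^*$ the gradient of $\Theta$ vanishes. So the $i$th coordinate of $\nabla\log\mathbb E_he^g$ equals $\operatorname{Cov}_h(f,z_i)$, where

$$f=g+\sum_jU_j'(m_j)z_j.$$

This $f$ has differences bounded by $c_j+|U_j'(m_j)|$. By (9) and (10),

$$\mathcal A\Theta(h^*)\ge\phi^{-2}\sum_{j\in I}\sigma_j^2\Big[(\gamma_j+|U_j'|)^2-(c_j+|U_j'|)^2\Big]>0.$$

This is impossible at a maximum, and the claim follows.

*Step 4: tail bounds.* Set $h=0$ and let $\gamma_j\downarrow c_j$. We obtain

$$\log\mathbb Ee^{g-\mathbb Eg}\le\sum_j\frac{c_j^2}{2(\phi^2-c_j)}\qquad\text{whenever }\|c\|_\infty<\phi^2.\tag{11}$$

For general $c\ne0$, apply (11) to $sg$ with $s=\phi^2t/(\|c\|_2^2+t\|c\|_\infty)$. Markov's inequality gives the stated tail bound.

For the subgaussian bound, let $J=\{j:c_j>\frac45\phi^2\}$. Let $\bar g$ be the uniform average of $g$ over the coordinates in $J$, so that $|g-\bar g|\le\sum_{j\in J}c_j$. Applying (11) to $\bar g$ gives

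$$\log\mathbb Ee^{g-\mathbb Eg}\le2\sum_{j\in J}c_j+\frac5{2\phi^2}\sum_{j\notin J}c_j^2\le\frac{5\|c\|_2^2}{2\phi^2}.$$

The same argument applies to $sg$ for every real $s$. ∎

## A.3. Missing Proofs in Section 5

*Proof of Proposition 5.1.* Unbiasedness follows from $\Pr(z_i=1)=1/2$. Write

$$n\hat\tau=n\tau+\mu^\top z+g(z),\qquad g(z)=2\sum_iz_is_i(z).$$

By Theorem 4.2 and the ridge identity, $\mu^\top z$ has variance proxy $\mu^\top(\phi I+\kappa K)^{-1}\mu=nL$. The function $g$ has differences bounded by $c$, so Theorem 4.3 gives $g-\mathbb Eg$ the proxy $5\|c\|_2^2/\phi^2$. By Hölder's inequality, a sum of variables with proxies $\sigma_1^2$ and $\sigma_2^2$ has proxy $(\sigma_1+\sigma_2)^2$. ∎

The next lemma is the entropy contraction of Cryan et al. (2021), specialized to $\pi^=$.

**Lemma A.3.** *Let $\nu$ be a law on $k$-subsets, and let $U$ be $S$ with one uniformly chosen element removed. Then*

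$$\mathrm{KL}(\nu\|\pi^=)\le k\,\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot\mid U)\,\|\,\pi^=(\cdot\mid U)\big).$$

*Proof.* Reveal the elements of $S$ in uniformly random order. Let $E_j$ be the expected conditional relative entropy when $j$ elements remain hidden. Under $\pi^=$, the hidden set has a law of the form (3) restricted to size $j$, so it is log-concave.

Let $p$ and $q$ be its inclusion probabilities under $\pi^=$ and $\nu$. Both sum to $j$, and the next revealed element has law $p/j$ or $q/j$. The chain rule and Lemma A.2 give

$$E_j-E_{j-1}=\frac1j\,\mathbb E_\nu\sum_iD(q_i,p_i)\le\frac{E_j}{j}.$$

Hence $E_k/k\le E_1$. ∎

*Proof of Theorem 5.2.* Fix a field $h$ and work under $\pi_h^=$. For $\|w\|\le1$, apply Lemma 3.2 to the vectors $v_1,\dots,v_n,0,w$, with $m=k+2$, at the point $x=(\lambda,0,0)$. The Hessian block for the last two variables is a positive multiple of

$$\begin{pmatrix}1&\mathbb ER\\ \mathbb ER&(1-\|w\|^2)\,\mathbb ER^2\end{pmatrix},\qquad R=\prod_{i\in S}(1-\langle w,v_i\rangle).$$

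This block has at most one positive eigenvalue, and its first diagonal entry is positive. Its determinant is therefore nonpositive, which means $\operatorname{Var}R\le\|w\|^2\,\mathbb ER^2$. Replace $w$ by $tw$, divide by $t^2$, and let $t\to0$. For every $w$ we obtain

$$\operatorname{Var}\Big(\sum_{i\in S}\langle w,v_i\rangle\Big)\le\|w\|^2.$$

The choice $w=(\beta/\sqrt\kappa,0)$ gives $\operatorname{Var}(z^\top\Psi\beta)\le\|\beta\|^2/\kappa$.

The control set has law $\pi^=_{-h}$, so Lemma A.2 applies to both arms. Averaging the two bounds gives

$$\operatorname{Var}(\theta^\top z)\le2\sum_i\big(p_i+(1-p_i)\big)\theta_i^2=2\|\theta\|_2^2.$$

Take $\theta=\mu-\Psi\beta$. By the triangle inequality, $\operatorname{Var}(\mu^\top z)$ is at most the claimed proxy under every field. Since $\mathbb E_{\pi^=}z=0$, integrating twice along $h=s\mu$ proves part 1.

For part 2, let $\Lambda(s)=\log\mathbb Ee^{s(g-\mathbb Eg)}$ and $\nu\propto e^{sg}\pi^=$. Given $U$, the range of $g$ has length at most $d$, so its variance under any tilt is at most $d^2/4$. The conditional relative entropy in Lemma A.3 is therefore at most $s^2d^2/8$. Thus

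$$s\Lambda'(s)-\Lambda(s)=\mathrm{KL}(\nu\|\pi^=)\le ks^2d^2/8.$$

Integrating $(\Lambda(s)/s)'$ gives $\Lambda(s)\le ks^2d^2/8$ for $s>0$. Markov's inequality finishes the proof. ∎

## A.4. Missing Proofs in Section 6

We have $\phi^2/4\le A_{ij}\le2$, so $|\log\sqrt{A_{ij}}|\le\log(2/\phi)$. For every assignment,

$$\log\frac1{\pi(z)}\le n\log2+\binom n2\log\frac2\phi\le n^2\log\frac2\phi.\tag{12}$$

*Proof of Theorem 6.1.* The chain is reversible for $\pi$, because $\pi(U)r_i=\pi(U+i)$. Let $f_t$ be its density with respect to $\pi$ at time $t>0$. Since $(a-b)\log(a/b)=D(a,b)+D(b,a)$, Theorem 3.3 gives

$$\frac d{dt}\operatorname{Ent}f_t=-\sum_U\sum_{i\notin U}\pi(U+i)\big(f_t(U+i)-f_t(U)\big)\log\frac{f_t(U+i)}{f_t(U)}\le-\operatorname{Ent}f_t.$$

By (12), $\operatorname{Ent}f_T\le\varepsilon^2$. Pinsker's inequality bounds the total variation distance by $\varepsilon$. The final random sign preserves this bound and makes the mean zero.

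Since $0\le(\theta^\top z)^2\le n\|\theta\|_2^2$, the output covariance is at most $M^{-1}+\varepsilon nI$. Also $\operatorname{tr}M\le n$, so $I\preccurlyeq nM^{-1}$. This gives the covariance bound.

Flips to control occur at total rate at most $n$, so their expected number is at most $nT$. Flips to treatment exceed them in number by at most $n$. Initialization costs $O(n^2)$. Each flip requires one row of $K$ and $O(n)$ operations, and only $z$ and the odds are stored. ∎

*Proof of Theorem 6.2.* By the chain rule and Lemma A.3, removing a uniformly chosen treated unit multiplies the relative entropy by at most $1-1/k$. The second half of a swap samples from $\pi^=(\cdot\mid U)$ and cannot increase it. Bound (12) also holds for $\pi^=$ on its support. After $\lceil kT\rceil$ swaps the relative entropy is therefore at most $\varepsilon^2$, and Pinsker's inequality applies. ∎

*Proof of Proposition 6.3.* Put $m=1025B$ and $q=m/n$, and assume $q\le1/2$. Include each unit in a set $C$ independently with probability $q$. With orthonormal vectors $e_0,\dots,e_n$, let $\psi_i=e_0$ for $i\in C$ and $\psi_i=e_i$ otherwise.

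Fix the algorithm's random bits. Let $z^0$ be its output when every off-diagonal query returns zero. By a union bound, the actual output equals $z^0$ except with probability at most $Qq^2$.

Let $X=\sum_{i\in C}z_i^0$. Its variance is $v=m(1-q)\ge m/2$, and its fourth central moment is at most $3v^2+v\le4v^2$. Hence $\mathbb EX^4\le32(\mathbb EX^2)^2$. The Paley-Zygmund inequality gives $\Pr(X^2\ge m/4)\ge1/128$.

If $Qq^2\le1/256$, it follows that $\mathbb E(z^\top\Psi e_0)^2\ge m/1024>B$, on average over $C$ and the random bits. This contradicts the guarantee for some $C$. Therefore $Q>n^2/(256m^2)$. ∎
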